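\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}

\newcommand{\MDM}{\textsc{Mirkin Distance Minimization}}
\newcommand{\CC}{\textsc{Consensus Clustering}}
\newcommand{\SAT}{\textsc{3SAT}}
\newcommand{\mirk}{\mathsf{mirk}}
\newcommand{\bin}{\mathsf{bin}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Aggregating Few Binary Clusterings:\\ Hardness with a Quadratic Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $m$ bipartitions of $n$ elements, we seek a bipartition with minimum total Mirkin distance to them.
Chen, Hermelin, and Sorge proved this problem NP-hard by a reduction that uses $O(N)$ elements and $O(N^5)$ bipartitions for a formula of size~$N$.
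We show that, for every integer $1\le b\le\sqrt N$, one can instead use $N\cdot 2^{O(b)}$ elements and only $O(N/b)$ bipartitions.
Hence no algorithm runs in $2^{O(m^{2-\eps})}\cdot n^{O(1)}$ time unless \SAT{} is solvable in $2^{O(N^{1-\eps/2})}$ time.
The exponent~$2$ is optimal, since a standard geometric algorithm takes $2^{m^2}\cdot(nm)^{O(1)}$ time.
The hardness persists if the output may have any number of clusters.
The construction also shows, without any hypothesis, that the maximum number of optimal solutions is $(n/m)^{\Theta(m)}$ for $2m\le n\le 2^m$.
\end{abstract}

\section{Introduction}

Different clustering methods, or different views of one data set, usually group the data in different ways.
Clustering aggregation combines such groupings into one~\cite{GMT}.
A standard objective is the total \emph{Mirkin distance}~\cite{Mirkin} to the input clusterings, where two clusterings are charged one unit for each pair of elements that exactly one of them separates.

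We study the case in which the inputs and the output have at most two clusters, called \MDM{}.
The input can then be written as $m$ binary strings of length~$n$.
The main theorem of Chen, Hermelin, and Sorge~\cite{CHS} is that this problem is NP-hard under many-one reductions.
Their reduction has $n=O(N)$ and $m=O(N^5)$ for a formula of size $N$, and so it excludes $2^{o(n)}\cdot (nm)^{O(1)}$ time under the Exponential Time Hypothesis (ETH)~\cite{IPZ}.
It says little about the case of many elements and few clusterings.
For that case they give an $O(2^{2^m}mn)$-time algorithm, and they leave the true dependence on $m$ open.

\paragraph{Our contributions}
Our main result (Theorem~\ref{thm:main}) is a polynomial-time many-one reduction that encodes a binary constraint satisfaction problem with $k$ variables and domain size $B$ in only
\[
 m=O(k+\log B)
\]
strings, although an assignment consists of $k\cdot\log B$ bits.
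The reduction preserves the number of solutions, and it remains correct when the output may have arbitrarily many clusters.
It has the following consequences.
\begin{itemize}
\item A \SAT{} formula of size $N$ reduces to $O(N/b)$ strings of length $N\cdot 2^{O(b)}$, for every integer $1\le b\le\sqrt N$ (Corollary~\ref{cor:sat}).
The case $b=1$ already strengthens the main theorem of~\cite{CHS}: both $n$ and $m$ are linear.
\item Under the Satisfiability Hypothesis (SH) of Stearns and Hunt~\cite{SH}, the optimal dependence of the running time on $m$ is $2^{m^{2\pm o(1)}}$ (Corollary~\ref{cor:time} and Proposition~\ref{prop:alg}).
Even a $2^{o(m^2)}\cdot n^{O(1)}$-time algorithm would detect cliques of size $\lceil \log N\rceil$ in $N$-vertex graphs in $N^{o(\log N)}$ time.
\item The maximum number of optimal solutions is $(n/m)^{\Theta(m)}$ for $2m\le n\le 2^m$ (Theorem~\ref{thm:count}).
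In particular, listing all of them takes $2^{\Omega(m^2)}$ time in the worst case.
\end{itemize}
Two recent manuscripts claim that the ETH is false~\cite{Anthropic,OpenAI}.
None of our results depends on the outcome.
The reductions and the counting bound are unconditional, and the SH is a weaker hypothesis than the ETH; see~\cite{MIT} for its role in view of these claims.

\paragraph{Related work}
D\"ornfelder et al.~\cite{DGKW} first proved hardness for binary inputs, under Turing reductions.
Both they and Chen et al.\ use families of orthogonal sign vectors to cancel unwanted interactions, and so do we.

\MDM{} amounts to maximizing the Euclidean norm over a zonotope with generators in $\{\pm1\}^m$.
Norm maximization over zonotopes can be solved by enumerating the cells of a hyperplane arrangement~\cite{FFL}.
Proposition~\ref{prop:alg} is a direct application of that method, and we claim no novelty for it.

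For arbitrary rational generators, norm maximization was recently proved W[1]-hard with respect to the dimension; see Das et al.~\cite{Das}, Dewasurendra and Jayawardhana~\cite{DJ}, and the concurrent work discussed in~\cite{Das}.
We share the general plan of~\cite{Das}, which is to create many equally good candidates and then perturb the instance in favor of the valid ones.
A heavy all-ones generator next to generators of the form $(a,-a)$ also appears there, for a different purpose.
These reductions, however, store the choice of a vertex in the numerical precision of a constant number of coordinates.
Sign vectors have no such precision, and giving each variable its own $\log B$ rows would cost $k\log B$ rows.
Our main step is to let all variables share one set of logarithmically many rows, and to prove that a solution cannot profit from the resulting interference.

\section{Preliminaries}

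We write $[t]=\{1,\dots,t\}$.
Logarithms are binary, $\|\cdot\|$ is the Euclidean norm, and $\one$ is an all-ones vector.
We use the alphabet $\{\pm1\}$ for binary strings.
A string of length $n$ represents the partition of $[n]$ into its positive and its negative positions, one of which may be empty.
Thus $x$ and $-x$ represent the same partition.
For a partition or string $\Pi$ and a collection $S$ of strings, $\mirk(\Pi,S)$ is the sum of the Mirkin distances from $\Pi$ to the members of~$S$.

\begin{quote}
\MDM\\
\textbf{Input:} A nonempty collection $S$ of $m$ strings in $\{\pm1\}^n$ and an integer $K$.\\
\textbf{Question:} Does some $x\in\{\pm1\}^n$ satisfy $\mirk(x,S)\le K$?
\end{quote}
If any partition of $[n]$ is allowed in place of $x$, we obtain \CC{} with binary inputs.

Two strings $s,x$ at Hamming distance $h$ have Mirkin distance $h(n-h)=(n^2-\ip{s}{x}^2)/4$.
So, if $A$ is the matrix whose rows are the strings in $S$, then
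\begin{equation}\label{eq:norm}
 \mirk(x,S)=\tfrac14\bigl(mn^2-\|Ax\|^2\bigr).
\end{equation}
Now consider an arbitrary partition $\Pi$ of the columns of $A$.
A pair of columns $a,a'$ costs $(m-\ip{a}{a'})/2$ if it lies in one cluster, and $(m+\ip{a}{a'})/2$ otherwise.
Hence minimizing $\mirk(\Pi,S)$ is the same as maximizing the \emph{score} of $\Pi$, the sum of $\ip{a}{a'}$ over all unordered pairs that lie in one cluster.

A \emph{binary CSP} has variable set $[k]$, domain $[B]$ with $B\ge2$, and a \emph{constraint} $C_{vv'}\subseteq[B]^2$ for some of the pairs $v<v'$.
A \emph{solution} is a map $\phi\colon[k]\to[B]$ with $(\phi(v),\phi(v'))\in C_{vv'}$ for all constraints.
The \emph{degree} is the least integer $\Delta\ge1$ such that each variable occurs in at most $\Delta$ constraints.
Note that $\Delta\le k$.

The \emph{size} $N$ of a \SAT{} formula is its number of variables plus its number of clauses.
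We use the SH in the following form: there is no $\eps>0$ for which \SAT{} can be solved in $2^{O(N^{1-\eps})}$ time.

\section{NP-hardness for \MDM{} with Few Strings}

The reduction uses two gadgets.
The first represents an integer $c$ by sign vectors of logarithmic length.
A single binary expansion would not do, because its low-order bits would distort the objective in an irregular way.
We therefore write $c$ as a difference $(p+c)-p$ for many values of $p$, so that these bits cancel.

Let $P=2^d$ with $d\ge1$, let $\rho=2d+3$, and let $\mathcal P=\{P/2,\dots,3P/2-1\}$.
For an integer $0\le p<2P$, let $\bin(p)\in\{\pm1\}^{d+1}$ be its binary expansion, least significant bit first, with $0$ written as~$-1$.
For an integer $c$ with $|c|\le P/2$ and for $p\in\mathcal P$, define the following vectors of length~$\rho$:
\[
 \lambda(c,p)=\bigl(\bin(p+c),\ \bin(p),\ (-1)^p\bigr),\qquad
 r=(-2^0,\dots,-2^d,\ 2^0,\dots,2^d,\ 0).
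\]
Let $u$ be the unit vector of coordinate $d+1$, which holds the top bit of $p+c$.

\begin{proposition}\label{prop:ruler}
For each integer $c$ with $|c|\le P/2$, the following hold.
\begin{enumerate}
\item[(1)] $\ip{\lambda(c,p)}{r}=-2c$ for all $p\in\mathcal P$.
\item[(2)] $\sum_{p\in\mathcal P}\lambda(c,p)=2c\,u$.
\item[(3)] If $Y\subseteq\mathcal P$ and $|Y|=\eps P$, then $\bigl\|\sum_{p\in Y}\lambda(c,p)\bigr\|\le 3P\eps^{3/4}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Statement (1) follows from $\ip{\bin(p)}{(2^0,\dots,2^d)}=2p-(2P-1)$.

As $p$ ranges over $\mathcal P$, the number $p+c$ takes each residue modulo $P$ once.
So the $d$ low entries of $\bin(p+c)$ run through $\{\pm1\}^d$, and they sum to zero.
The top entry equals $1$ for exactly $P/2+c$ values of $p$, so it sums to~$2c$.
The same argument with $c=0$ applies to $\bin(p)$, and $\sum_p(-1)^p=0$.
This gives~(2).

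For (3), let $z$ be the sum over $p\in Y$ of the vectors formed by the $d$ low entries of $\bin(p+c)$.
For a unit vector $\theta\in\mathbb R^d$, the average of $\ip{y}{\theta}^4$ over $y\in\{\pm1\}^d$ is $3-2\sum_i\theta_i^4\le3$.
By H\"older's inequality, $\ip{z}{\theta}\le(\eps P)^{3/4}(3P)^{1/4}$, and hence $\|z\|^2\le\sqrt3\,\eps^{3/2}P^2$.
The low entries of $\bin(p)$ obey the same bound.
Each of the three remaining coordinates of the sum has absolute value at most $\eps P$.
The squared norm is therefore at most $(2\sqrt3+3)\eps^{3/2}P^2\le9\eps^{3/2}P^2$.
\end{proof}

The estimate in (3) is a weak form of the well-known level-1 inequality; see~\cite{OD}.
The next lemma lets us add up many such estimates with only a constant loss.

\begin{lemma}\label{lem:sum}
Let numbers $\eps_i\in[0,1]$ be indexed by finitely many distinct nonzero integers $i$, and let $D=\sum_i|i|\eps_i$.
Then $\sum_i\eps_i^{3/4}\le4\sqrt D$.
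\end{lemma}

\begin{proof}
Assume $D>0$.
The indices with $|i|\le\sqrt D$ contribute at most $2\sqrt D$.
Let $i_0$ be the least integer above $\sqrt D$.
Then $\sum_{|i|\ge i_0}|i|^{-3}\le2(i_0^{-3}+\frac12i_0^{-2})\le3/D$.
By H\"older's inequality, the other indices contribute
\[
 \sum_{|i|\ge i_0}(|i|\eps_i)^{3/4}|i|^{-3/4}\le D^{3/4}(3/D)^{1/4}\le2\sqrt D.\qedhere
\]
\end{proof}

The second gadget turns a binary CSP with parameters $k,B,\Delta$ into tests on sums and differences of integers.
It also gives all solutions the same norm.
Put
\[
 M=B+1,\qquad R=2M^2,\qquad \delta=\Delta+6,\qquad L=12k\delta.
\]
By Lagrange's four-square theorem, we can fix for each $\alpha\in[B]$ numbers $g_0(\alpha),\dots,g_5(\alpha)\in\{0,\dots,B\}$ with
\[
 g_0(\alpha)=0,\qquad g_1(\alpha)=\alpha,\qquad \sum_{i=0}^5 g_i(\alpha)^2=B^2.
\]
Exhaustive search finds them in $B^{O(1)}$ time.

We build a bipartite multigraph.
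Each variable $v$ has six left nodes $(v,i)$ and six right nodes $(v,i)'$, where $0\le i\le5$.
Each edge $e$ carries a relation $C_e\subseteq\{0,\dots,B\}^2$.
\begin{itemize}
\item For all $v,i,j$, an \emph{internal edge} joins $(v,i)$ and $(v,j)'$. Its relation is $\{(g_i(\alpha),g_j(\alpha)):\alpha\in[B]\}$.
\item For each constraint $C_{vv'}$, an edge with this relation joins $(v,1)$ and $(v',1)'$.
\item Further edges, with relation $\{0,\dots,B\}^2$, make the multigraph $\delta$-regular.
They exist because no degree exceeds $\delta$ so far and both sides lack the same total degree.
\end{itemize}
A \emph{test} is a pair $\ell=(e,\eta)$ of an edge and a sign $\eta\in\{\pm1\}$, so there are $L$ tests.
Let $\chi_\ell\colon\mathbb Z\to\{0,1\}$ be the indicator function of
\[
 \{2\alpha+2\eta M\alpha' : (\alpha,\alpha')\in C_e\}.
\]
These numbers have absolute value at most $2(M^2-1)$, and thus $\chi_\ell(\pm R)=0$.

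Let $t\in\mathbb R^L$ be indexed by the tests.
An edge $e$ with left end $w$ and right end $w'$ \emph{proposes} the values
\[
 \pi_{e,w}=\tfrac12(t_{e,+}+t_{e,-}),\qquad \pi_{e,w'}=\tfrac12(t_{e,+}-t_{e,-})
\]
to its ends, so that $t_{e,\eta}=\pi_{e,w}+\eta\,\pi_{e,w'}$.
Let $\bar\pi_w$ be the mean of the $\delta$ proposals to node $w$.
We have $\|t\|^2=2\sum_w\sum_{e\ni w}\pi_{e,w}^2$, where $w$ ranges over the nodes of both sides.
Define the \emph{inconsistency} of $t$ by
\begin{equation}\label{eq:I}
 I(t)=2\sum_w\sum_{e\ni w}(\pi_{e,w}-\bar\pi_w)^2=\|t\|^2-2\delta\sum_w\bar\pi_w^2.
\end{equation}
This is a quadratic form with $0\le I(t)\le\|t\|^2$.
Finally, let $\mathcal T=\{-R,-R+2,\dots,R\}^L$.
A vector $\tau\in\mathcal T$ \emph{fails} test $\ell$ if $\chi_\ell(\tau_\ell)=0$, and $F(\tau)$ is the number of tests that it fails.

\begin{proposition}\label{prop:tests}
Let $Q=8k\delta B^2(1+M^2)$. Then $0\le Q\le LR^2$, and the following hold.
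\begin{enumerate}
\item[(1)] The vectors $\tau\in\mathcal T$ with $F(\tau)=I(\tau)=0$ are in bijection with the solutions of the CSP.
\item[(2)] Each $\tau\in\mathcal T$ satisfies $\bigl|\|\tau\|^2-Q\bigr|\le24\delta R^2\,(F(\tau)+I(\tau))$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $Q\le8k\delta M^4=2k\delta R^2\le LR^2$.
Fix $\tau\in\mathcal T$.
Its proposals are integers in $[-R,R]$.
Call a variable \emph{clean} if each of its twelve nodes receives only one value and no test on its internal edges fails.
A node that receives two different values contributes at least $1$ to $I(\tau)$.
So at most $F(\tau)+I(\tau)$ variables are not clean.

Let $v$ be clean, and let $y_i$ and $y'_j$ be the values of $(v,i)$ and $(v,j)'$.
Name its internal edges by the pairs $(i,j)$.
The two tests on edge $(0,0)$ give $y_0\pm y'_0=0$, so $y_0=y'_0=0$.
The edges $(i,0)$ and $(0,j)$ then give $y_i=2\alpha_i$ and $y'_j=2M\alpha'_j$ with $\alpha_i,\alpha'_j\in\{0,\dots,B\}$.
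Since expansions in base $M$ are unique, the positive test on $e=(i,j)$ says that $(\alpha_i,\alpha'_j)\in C_e$.
Edge $(1,1)$ thus gives $\alpha_1=\alpha'_1\in[B]$; call this value $\phi(v)$.
The edges $(i,1)$ and $(1,j)$ now give
\begin{equation}\label{eq:values}
 y_i=2g_i(\phi(v)),\qquad y'_j=2Mg_j(\phi(v)).
\end{equation}
Consequently, the nodes of a clean variable contribute exactly $Q/k$ to $\|\tau\|^2=2\sum_w\sum_{e\ni w}\pi_{e,w}^2$.
Both $Q/k$ and the contribution of an arbitrary variable lie in $[0,24\delta R^2]$.
This proves~(2).

If $F(\tau)=I(\tau)=0$, then all variables are clean, and $\tau$ is determined by the resulting map~$\phi$.
The positive tests on the constraint edges show that $\phi$ is a solution.
Conversely, given a solution $\phi$, assign the values \eqref{eq:values} to the nodes, and let $\tau_{e,\eta}$ be the value of the left end of $e$ plus $\eta$ times the value of its right end.
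Then $\tau\in\mathcal T$ and $F(\tau)=I(\tau)=0$.
The two maps are inverse to each other, which proves~(1).
\end{proof}

We now combine the gadgets.
Each test $\ell$ gets a sequence of blocks of columns.
An intended solution is positive on an initial part of this sequence and negative on the rest, and the position of the sign change encodes $\tau_\ell$.

\begin{theorem}\label{thm:main}
Given a binary CSP with $k$ variables, domain size $B$, and degree $\Delta$, one can compute in $(kB)^{O(1)}$ time an integer $K$ and a collection $S$ of
\[
 m=O(k+\log B)\quad\text{strings of length}\quad n=O(\Delta^3B^8\,m)
\]
with the following properties.
Every partition $\Pi$ of $[n]$ satisfies $\mirk(\Pi,S)\ge K$.
The partitions that attain equality have two clusters, and they are in bijection with the solutions of the CSP.
\end{theorem}

\begin{proof}
Construct the tests as above.
Let $P=2^d$ be the least power of two with $P\ge80\delta R^2$, and let $\rho=2d+3$.
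Let $q$ be the least power of two with $q\ge\max(6k,\rho)$.
Put
\[
 W=2\delta q\ge L,\qquad U=1600q,\qquad \Lambda=100PW,\qquad n_0=\Lambda P,\qquad n_1=LRP.
\]
Since $\delta\ge7$ and $R\ge18$, we have $n_0/n_1\ge100P/R>10^6$.

Assign to each node $w$ a row $h_w$ of the Sylvester--Hadamard matrix of order $q$, using distinct rows for nodes on the same side.
Distinct rows of this sign matrix are orthogonal.
For a test $\ell=(e,\eta)$, where $e$ has left end $w$ and right end $w'$, let $\sigma_\ell\in\{\pm1\}^U$ be the concatenation of $400$ copies of
\[
 (h_w,\ \eta h_{w'},\ -h_w,\ -\eta h_{w'}).
\]
Then $\ip{\sigma_\ell}{\one}=0$.
For $t\in\mathbb R^L$, the first two segments of $\sum_\ell t_\ell\sigma_\ell$ are the sums of $2\delta\bar\pi_wh_w$ over the left nodes and over the right nodes, respectively.
Orthogonality and \eqref{eq:I} give
\begin{equation}\label{eq:frame}
 \Bigl\|\sum_\ell t_\ell\sigma_\ell\Bigr\|^2=800\cdot4\delta^2q\sum_w\bar\pi_w^2=800W\bigl(\|t\|^2-I(t)\bigr).
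\end{equation}

We define a sign matrix $A$ with $m=U+\rho$ rows and $n=n_0+n_1$ columns.
The first $U$ entries of a column are its \emph{upper part}, and the last $\rho$ entries are its \emph{lower part}.
There are two groups of columns.
\begin{description}
\item[Group 1 (anchors).]
Take a sign matrix with $\rho-1$ rows and $n_0/2$ columns whose $i$th row has $(n_0+\Lambda r_i)/4$ positive entries.
This is possible because $4\mid\Lambda$ and $|r_i|\le P$.
For each of its columns $y$, add the two \emph{anchors} $(\one,y,1)$ and $(\one,y,-1)$ to $A$, where $\one$ has length $U$.
The $n_0$ anchors sum to $(n_0\one,\Lambda r)$.
\item[Group 2 (blocks).]
Let $J$ be the set of the $R$ odd integers between $-R$ and $R$.
For each test $\ell$ and each $j\in J$, let
\[
 c_{\ell,j}=4j+\chi_\ell(j-1)-\chi_\ell(j+1),
\]
so that $|c_{\ell,j}|\le4R\le P/2$.
The \emph{block} $(\ell,j)$ consists of the $P$ columns $(\sigma_\ell,\lambda(c_{\ell,j},p))$ with $p\in\mathcal P$.
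There are $n_1$ block columns in total.
\end{description}
Obtain $A'$ from $A$ by multiplying each column by its last entry, and let $S$ consist of the rows of~$A'$.
With $\Gamma=L(R^2+1)$, set
\[
 Z=Un_0^2+\Lambda^2\|r\|^2+8n_0\Gamma+16(\Gamma-Q)^2,\qquad K=\tfrac14(mn^2-Z).
\]
The number $K$ is an integer because $n$, $n_0$, and $\Lambda$ are even.
From $P=O(\Delta B^4)$ and $\Delta\le k$ we get $m=O(k+\log B)$ and $n\le2n_0=400P^2\delta q=O(\Delta^3B^8m)$.
The construction takes polynomial time.

Negating a column only negates the corresponding entry of a solution string.
Hence we may analyze strings using $A$ in place of $A'$.
The difference between the two matrices matters only in Claim~\ref{cl:two}, which deals with arbitrary partitions.

\begin{claim}\label{cl:anchor}
Every $x\in\{\pm1\}^n$ that maximizes $\|Ax\|^2$ is constant on the anchors.
\end{claim}

\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}
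Two anchors have inner product at least $U-\rho\ge\rho$.
The inner product of an anchor and a block column is at most $\rho$ in absolute value.
Suppose that $x$ is not constant on the anchors.
After possibly negating $x$, it is negative on $i$ anchors, where $1\le i\le n_0/2$.
Making these entries positive increases $\|Ax\|^2$ by at least $4i(\rho n_0/2-\rho n_1)>0$.
\end{proof}

For the next two claims, fix any $x\in\{\pm1\}^n$ that is positive on all anchors.
Let $\bar x_{\ell,j}$ be the mean of $x$ on block $(\ell,j)$, and let $t_\ell=\sum_{j\in J}\bar x_{\ell,j}\in[-R,R]$.
Round $t$ to a vector $\tau\in\mathcal T$ with $|t_\ell-\tau_\ell|\le1$ for all $\ell$.
Let $\eps_{\ell,j}$ be the fraction of the columns in block $(\ell,j)$ on which $x$ differs from $\sgn(\tau_\ell-j)$.
Note that $\tau_\ell-j$ is odd and hence nonzero.
Define
\[
 D_\ell=\sum_{j\in J}|\tau_\ell-j|\,\eps_{\ell,j},\qquad D=\sum_\ell D_\ell,\qquad E=D+F(\tau)+I(t).
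\]
The \emph{error} $E$ measures how far $x$ is from encoding a solution.

Let $\nu$ be the sum of the lower parts of the block columns, each multiplied by its sign in $x$.
Then $Ax=(n_0\one+P\sum_\ell t_\ell\sigma_\ell,\ \Lambda r+\nu)$.
Proposition~\ref{prop:ruler}(1) gives $\ip{r}{\nu}=-2P\sum_{\ell,j}c_{\ell,j}\bar x_{\ell,j}$.
Using \eqref{eq:frame} and $800P^2W=8n_0$, we obtain
\begin{equation}\label{eq:expand}
 \|Ax\|^2=Un_0^2+\Lambda^2\|r\|^2
 +8n_0\Bigl(\|t\|^2-I(t)-\frac12\sum_{\ell,j}c_{\ell,j}\bar x_{\ell,j}\Bigr)+\|\nu\|^2.
\end{equation}
We show that an error of $E$ loses at least $8n_0E$ in the third term and gains at most $6n_0E$ in the last.

\begin{claim}\label{cl:loss}
We have $\|t-\tau\|^2\le2D$ and
\[
 \|t\|^2-I(t)-\frac12\sum_{\ell,j}c_{\ell,j}\bar x_{\ell,j}\le\Gamma-E.
\]
Both are equalities if $D=0$.
\end{claim}

\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}
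Fix a test $\ell$ and write $s_j=\sgn(\tau_\ell-j)$, so that $\bar x_{\ell,j}=s_j(1-2\eps_{\ell,j})$.
Exactly $(R+\tau_\ell)/2$ elements of $J$ lie below $\tau_\ell$, and $(R-\tau_\ell)/2$ lie above it.
As the first $i$ positive odd numbers sum to $i^2$, it follows that
\[
 \sum_js_j=\tau_\ell,\qquad \sum_j|\tau_\ell-j|=\tfrac12(R^2+\tau_\ell^2).
\]
The first identity gives $(t_\ell-\tau_\ell)^2\le|t_\ell-\tau_\ell|\le2\sum_j\eps_{\ell,j}\le2D_\ell$.
The second gives $\sum_j(\tau_\ell-j)\bar x_{\ell,j}=\frac12(R^2+\tau_\ell^2)-2D_\ell$, and therefore
\[
 2\sum_jj\,\bar x_{\ell,j}=t_\ell^2-R^2-(t_\ell-\tau_\ell)^2+4D_\ell\ \ge\ t_\ell^2-R^2+2D_\ell.
\]
Next, let $f_j=\chi_\ell(j-1)-\chi_\ell(j+1)\in\{-1,0,1\}$.
Telescoping on both sides of $\tau_\ell$ and using $\chi_\ell(\pm R)=0$, we find $\sum_jf_js_j=-2\chi_\ell(\tau_\ell)$.
Hence $\frac12\sum_jf_j\bar x_{\ell,j}\ge-\chi_\ell(\tau_\ell)-D_\ell$.
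Since $c_{\ell,j}=4j+f_j$, the two bounds add up to
\begin{equation}\label{eq:local}
 \frac12\sum_jc_{\ell,j}\bar x_{\ell,j}\ \ge\ t_\ell^2-(R^2+1)+\bigl(1-\chi_\ell(\tau_\ell)\bigr)+D_\ell.
\end{equation}
All these inequalities are equalities if $D_\ell=0$.
Summing over $\ell$ proves the claim.
\end{proof}

\begin{claim}\label{cl:gain}
We have $\|\nu\|^2\le16(\Gamma-Q)^2+6n_0E$, with equality if $E=0$.
\end{claim}

\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}
Write $\nu=\nu^*+\nu'$, where $\nu^*$ is the value that $\nu$ would take if $x$ were equal to $\sgn(\tau_\ell-j)$ throughout each block $(\ell,j)$.
Let $Q'=\|\tau\|^2+F(\tau)$.
Proposition~\ref{prop:ruler}(2) and the equality case of~\eqref{eq:local} give
\[
 \nu^*=2\sum_{\ell,j}c_{\ell,j}\sgn(\tau_\ell-j)\,u=4(Q'-\Gamma)\,u.
\]
We bound the three terms of $\|\nu\|^2=\|\nu^*\|^2+2\ip{\nu^*}{\nu'}+\|\nu'\|^2$ separately.

First, $I(\tau)\le2I(t)+2I(\tau-t)\le2I(t)+4D$ by Claim~\ref{cl:loss}.
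Thus $F(\tau)+I(\tau)\le4E$, and Proposition~\ref{prop:tests}(2) yields
\[
 |Q'-Q|\le25\delta R^2\bigl(F(\tau)+I(\tau)\bigr)\le100\delta R^2E.
\]
Both $Q$ and $Q'$ lie in $[0,\Gamma]$, and $\Gamma\le2LR^2$.
By the choice of $P$,
\[
 \|\nu^*\|^2-16(\Gamma-Q)^2\le32\Gamma\,|Q'-Q|\le6400L\delta R^4E\le LP^2E.
\]

Second, block $(\ell,j)$ contributes to $\nu'$ the sum of $\eps_{\ell,j}P$ of its lower parts, multiplied by $2$ or by~$-2$.
So $|\ip{\nu'}{u}|\le2PD$, and
\[
 2\ip{\nu^*}{\nu'}\le16\Gamma PD\le32LR^2PD\le LP^2E.
\]

Third, we apply Proposition~\ref{prop:ruler}(3), then Lemma~\ref{lem:sum} with the indices $\tau_\ell-j$ for each $\ell$, and then the Cauchy--Schwarz inequality:
\[
 \|\nu'\|\le6P\sum_\ell\sum_j\eps_{\ell,j}^{3/4}\le24P\sum_\ell\sqrt{D_\ell}\le24P\sqrt{LD}.
\]

Together, these bounds give $\|\nu\|^2-16(\Gamma-Q)^2\le578LP^2E\le6n_0E$.
If $E=0$, then $\nu'=0$ and $Q'=Q$, so equality holds.
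\end{proof}

Inserting Claims~\ref{cl:loss} and~\ref{cl:gain} into \eqref{eq:expand} shows that each $x$ that is positive on the anchors satisfies
\[
 \|Ax\|^2\le Z-2n_0E,\qquad\text{with }\|Ax\|^2=Z\text{ if }E=0.
\]
If $E=0$, then $x$ equals $\sgn(\tau_\ell-j)$ on each block $(\ell,j)$, and we have $t=\tau$ and $F(\tau)=I(\tau)=0$.
Conversely, each $\tau\in\mathcal T$ with $F(\tau)=I(\tau)=0$ defines in this way a string with $t=\tau$ and $E=0$.
By Claim~\ref{cl:anchor} and Proposition~\ref{prop:tests}(1), all strings satisfy $\|Ax\|^2\le Z$, and the pairs $\{x,-x\}$ that attain $Z$ are in bijection with the solutions of the CSP.
By \eqref{eq:norm}, this proves the theorem for partitions with at most two clusters.
It remains to exclude all other partitions.

\begin{claim}\label{cl:two}
Every partition $\Pi$ of the columns of $A'$ with maximum score has exactly two clusters.
\end{claim}

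\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}
In $A'$, the anchors form two classes $X_+$ and $X_-$ of size $n_0/2$, with upper parts $\one$ and $-\one$.
Inner products are at least $U-\rho\ge m/2$ within a class and at most $-m/2$ between the classes.
Call a pair of anchors \emph{wrong} if it lies in one class but in two clusters, or in two classes but in one cluster.

Compare $\Pi$ with the partition consisting of $X_+$, $X_-$, and singletons.
Each wrong pair loses at least $m/2$, while the pairs that contain a block column gain at most $n_1nm$ in total.
So there are at most $2n_1n\le4n_1n_0$ wrong pairs.
By averaging, some anchor in $X_+$ belongs to at most $16n_1$ of them.
Let $Y_+$ be its cluster.
Then $Y_+$ and $X_+$ differ in at most $16n_1$ anchors, and hence in at most $17n_1$ columns.
Define $Y_-$ in the same way.
Since $n_0>34n_1$, we have $Y_+\ne Y_-$.

Suppose that some $a\in X_+$ lies outside $Y_+$.
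Its inner products with the members of $Y_+$ sum to at least $n_0m/4-17n_1m$.
Its inner products with the other members of its own cluster sum to at most $17n_1m$, because the members of $X_-$ contribute negatively.
Moving $a$ to $Y_+$ would increase the score.
Thus $X_+\subseteq Y_+$, and likewise $X_-\subseteq Y_-$.

Now suppose that a block column $a$, belonging to test $\ell$, lies outside $Y_+\cup Y_-$.
The anchors of $A'$ sum to $(0,\dots,0,n_0)$, and the last entry of $a$ is~$1$.
So the inner products of $a$ with one of the classes, say $X_+$, sum to at least $n_0/2$.
Each node is involved in $2\delta$ tests, which gives $\sum_{\ell'}|\ip{\sigma_\ell}{\sigma_{\ell'}}|\le800q\cdot4\delta=1600W$.
Each test has $RP$ columns.
Summing over all block columns $a'$, we get
\[
 \sum_{a'}|\ip{a}{a'}|\le RP(1600W+L\rho)\le2P^2W<n_0/2.
\]
Here we used $1600R\le P$, $R\le\sqrt P$, and $\rho\le\sqrt P$, all of which follow from $P\ge560R^2$ and $R\ge18$.
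Moving $a$ to $Y_+$ would therefore increase the score, a contradiction.
\end{proof}

By Claim~\ref{cl:two}, no partition has distance less than $K$.
A partition with distance $K$ is thus optimal, and so it has two clusters.
This completes the proof.
\end{proof}

By Theorem~\ref{thm:main}, the next two corollaries hold both for \MDM{} and for \CC{} with binary inputs.

\begin{corollary}\label{cor:sat}
Given a \SAT{} formula of size $N$ and an integer $1\le b\le\sqrt N$, one can compute in $2^{O(b)}\cdot N^{O(1)}$ time an equivalent instance with $m=O(N/b)$ strings of length $n\le m\cdot2^{O(b)}$.
\end{corollary}

\begin{proof}
By the standard replacement of variables with cycles of implications~\cite{Tovey}, we may assume that each variable occurs in at most three clauses, each with at most three literals.
The size remains $O(N)$.
Split the variables, and separately the clauses, into $O(N/b)$ groups of at most $b$ members.
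Create one CSP variable per group.
For a group of variables, its value is a truth assignment to the group.
For a group of clauses, its value is a choice of one literal from each clause.
We can use the common domain $[3^b]$ by giving some values several names.

Whenever a clause group contains an occurrence of a variable from a variable group, add the constraint that all chosen literals over that variable group are true.
The CSP has a solution if and only if the formula is satisfiable.
It has $k=O(N/b)$, $B=3^b$, and $\Delta\le3b$.
Apply Theorem~\ref{thm:main} and note that $b\le N/b$.
\end{proof}

\begin{corollary}\label{cor:time}
Let $0<\eps\le1$.
\begin{enumerate}
\item[(1)] An algorithm with running time $2^{O(m^{2-\eps})}\cdot n^{O(m^{1-\eps})}$ would solve \SAT{} in $2^{O(N^{1-\eps/2})}$ time and refute the SH.
\item[(2)] An algorithm with running time $2^{o(n+m)}$ or $2^{o(m^2)}\cdot n^{O(1)}$ would solve \SAT{} in $2^{o(N)}$ time.
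\item[(3)] An algorithm with running time $2^{o(m^2)}\cdot n^{O(1)}$ would decide in $N^{o(\log N)}$ time whether an $N$-vertex graph has a clique of size $\lceil\log N\rceil$.
\end{enumerate}
\end{corollary}

\begin{proof}
Corollary~\ref{cor:sat} with $b=\lfloor\sqrt N\rfloor$ produces, in $2^{O(\sqrt N)}$ time, an instance in which $m$ and $\log n$ are both $O(\sqrt N)$.
With $b=1$ it produces, in polynomial time, an instance with $n+m=O(N)$.
Statements (1) and (2) follow.

For (3), take $k=\lceil\log N\rceil$ variables whose domain is the vertex set, and require every two of them to take adjacent values.
Theorem~\ref{thm:main} gives an equivalent instance with $m=O(\log N)$ and $n=N^{O(1)}$.
\end{proof}

\section{Parameter Number $m$ of Strings and the Number of Optimal Solutions}

We return to \MDM{} and show that the quadratic exponent in Corollary~\ref{cor:time} cannot be raised.
The algorithm is the cell enumeration known from fixed-rank quadratic maximization~\cite{FFL}.
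We include the short argument to make the bounds explicit.

\begin{proposition}\label{prop:alg}
An instance of \MDM{} has at most $2^{m^2}$ optimal strings, and at most $2(\mathrm e n/m)^m$ if $n\ge m$.
They can be listed in time $(nm)^{O(1)}$ times either bound.
\end{proposition}

\begin{proof}
Let $a_1,\dots,a_n$ be the columns of the input matrix $A$, let $x$ be optimal, and let $z=Ax$.
By \eqref{eq:norm}, $\|z-2x_ja_j\|^2\le\|z\|^2$ for each $j$, that is, $x_j\ip{a_j}{z}\ge m>0$.
Thus $x$ is the sign vector of an open cell in the arrangement of the hyperplanes $a_j^\perp$.
There are $n'\le\min(n,2^{m-1})$ distinct hyperplanes among these.
Any $n'$ hyperplanes through the origin of $\mathbb R^m$ form at most $2\sum_{i=0}^{m-1}\binom{n'-1}{i}$ open cells~\cite{Winder}.
This number is at most $2(n')^{m-1}\le2^{m^2}$, and it is at most $2(\mathrm en/m)^m$ if $n\ge m$.

To list the cells, add the columns one at a time.
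In step $j$, extend each stored sign vector in both ways, and keep an extension if the linear system $x_i\ip{a_i}{z}\ge1$, $i\in[j]$, is feasible.
The bound on the number of cells applies after every step.
Finally, evaluate \eqref{eq:norm} for each remaining vector.
\end{proof}

The proof counts all cells, whether or not they are optimal.
Since Theorem~\ref{thm:main} gives all solutions of the CSP exactly the same distance, this count is nevertheless tight up to a constant factor in the exponent.
Let $\mu(m,n)$ be the largest number of optimal strings of an instance with at most $m$ strings of length at most~$n$.

\begin{theorem}\label{thm:count}
For all sufficiently large $m$ and all $n$ with $2m\le n\le2^m$, we have
\[
 \log\mu(m,n)=\Theta\bigl(m\log(n/m)\bigr).
\]
For $n\ge2^m$, we have $\log\mu(m,n)=\Theta(m^2)$.
\end{theorem}

\begin{proof}
The upper bounds follow from the cell count in Proposition~\ref{prop:alg}, which is monotone in the dimension and in the number of hyperplanes.

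For the lower bound, let $2m\le n\le2^m$ and let $0<\gamma\le1/8$ be a constant.
Apply Theorem~\ref{thm:main} to the CSP without constraints that has $k=\lfloor\gamma m\rfloor$ and $B=\lceil(n/m)^\gamma\rceil\ge2$.
Here $\Delta=1$ and $\log B\le\gamma m+1$.
We obtain $O(\gamma m+1)$ strings of length $O((\gamma m+1)(n/m)^{8\gamma})$, with absolute hidden constants.
For a small enough $\gamma$ and all large $m$, these quantities are at most $m$ and $n$, respectively.
The instance has exactly $2B^k\ge(n/m)^{\gamma\lfloor\gamma m\rfloor}$ optimal strings.
The case $n\ge2^m$ follows from the case $n=2^m$.
\end{proof}

\section{Conclusion}

We have shown that $O(\sqrt N)$ binary clusterings suffice to express a formula of size $N$.
Under the SH, this determines the dependence of \MDM{} on the number of clusterings as $2^{m^{2\pm o(1)}}$.
We made no attempt to optimize constants.
Does $\log\mu(m,2^m)/m^2$ converge, and if so, to what limit?

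Our hardness results cover outputs with any number of clusters, whereas Proposition~\ref{prop:alg} covers two.
Can \CC{} with $m$ binary inputs also be solved in $2^{O(m^2)}\cdot n^{O(1)}$ time, or do additional clusters raise the exponent?

\end{document}
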